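# Determining the Number of Linear Regressions Needed to Describe Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tavory bounded the NML (Normalized Maximum Likelihood) of PCA (Principal Component Analysis) by replacing PCA with finitely many linear regressions, one for each quantized loadings matrix. The gap between the resulting bounds is the logarithm of the number of regressions. We ask how far this number can be lowered by using arbitrary regressions on the entries of the data matrix, possibly with many more regressors. We prove a lower bound for all such families, and show that fixed loadings attain it, including the leading constant when the rank is small relative to the number of columns. For $k$ components of a tall $n\times m$ matrix, the gap and the approximation error of the reduction add up to at least $\frac{k(m-k)}2\left(\ln\frac nk-O(1)\right)$ nats, and this is essentially attained. The main tool is a sharp determinant inequality, which also applies to tensors of any order.

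## 1 Introduction

### 1.1 The Problem of Replacing PCA by Regressions

Suppose the data form an $n\times m$ matrix $X$, where $m\le n$, with singular values $\lambda_1\ge\dots\ge\lambda_m$. By the Eckart–Young theorem, the smallest loss of a factorization with $k$ components is
$$R_k(X)=\min_{W\in\mathbb R^{n\times k},\,V\in\mathbb R^{m\times k}}\|X-WV^T\|^2=\sum_{i>k}\lambda_i^2,$$
where $\|\cdot\|$ is the Frobenius norm. Once the loadings $V$ are fixed, optimizing the scores $W$ is a linear regression. PCA can therefore be imitated by trying many regressions and keeping the best.

A general regression on the entries of $X$ is specified by a linear subspace $\mathcal E\subset\mathbb R^{n\times m}$, which we call a *design*. Its dimension $D$ is the number of regressors. Its loss and its fraction of residual degrees of freedom are
$$R(X;\mathcal E)=\min_{M\in\mathcal E}\|X-M\|^2,\qquad \delta=1-\frac D{nm}.$$
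A *fixed-loading design* consists of the matrices whose rows lie in a given $\ell$-dimensional subspace of $\mathbb R^m$, so that $D=n\ell$. These designs are very special. Others give each row its own loadings, fix some of the scores, or ignore the division into rows and columns altogether.

**Definition 1.** A *library* is a finite set $\mathcal L$ of designs. It is *$\alpha$-accurate* if, for every $X$,
$$\min_{\mathcal E\in\mathcal L}R(X;\mathcal E)\le R_k(X)+\alpha\|X\|^2.$$
We write $N(D,\alpha)$ for the smallest size of an $\alpha$-accurate library of $D$-dimensional designs.

### 1.2 The Role of Libraries in NML

Write $\mathrm{kl}(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. Rissanen's expression [2] for the stochastic complexity of a regression, as used by Tavory [1], can be rearranged into
$$s(X;\mathcal E)=\frac{nm}2\ln\frac{\|X\|^2}{nm}-\frac{nm}2\,\mathrm{kl}\!\left(\delta,\frac{R(X;\mathcal E)}{\|X\|^2}\right)+\frac12\ln\frac\delta D. \tag{1}$$
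We have halved the expression in [1] so that it is measured in nats. Let $s_k(X)$ be its value when $D=nk$ and the loss is $R_k(X)$.

The reduction in [1] builds a library by rounding the loadings to a grid of step $\epsilon$. It has two sources of slack.

- The NML normalizer of a library lies between the largest normalizer of its $N$ members and their sum. These normalizers are equal, so the two bounds on the code length differ by $\ln N$.
- The complexity of the best-fitting member is replaced by an expression in the PCA loss. This incurs an approximation error.

The first source gives the term $0\le\Delta s\le mk\ln\frac2{m\epsilon}$ in the main theorem of [1]. The second is absorbed there in an approximate equality. The same reduction can be run with any library, so its limits are those of the best one.

### 1.3 Main Contribution: The Limits of Reducing PCA to Regression

The first theorem estimates the size of the best library.

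**Theorem 1.** *Let $1\le k<m\le n$, $0<D<nm$ and $0<\alpha<\delta$. Then*
$$\ln N(D,\alpha)\ge\frac{km}2\,\mathrm{kl}(\delta,\alpha), \tag{2}$$
*even if accuracy is required only for matrices of rank at most $k$. If $D=n\ell$ for an integer $\ell\ge k$, then a library of fixed-loading designs achieves*
$$\ln N(D,\alpha)\le\frac{km}2\,\mathrm{kl}(\delta,\alpha)+\Delta,$$
*where*
$$\Delta=\frac{k^2}2\ln\frac m\ell+k\ln\frac{em}\ell+\ln\!\left(8m^6\ln\frac{6m^2}\alpha\right). \tag{3}$$

For $D=n\ell$, neither bound depends on $n$. Apart from the last term of (3), both have the form
$$\frac{k(m-\ell)}2\left(\ln\frac\delta\alpha+O(1)\right),$$
with an absolute constant. If $k=o(m)$ and $\delta-\alpha$ stays bounded away from zero, their ratio tends to one. The condition $\alpha<\delta$ excludes only an easy case: the $m$ cyclic intervals of $\ell$ coordinates form a $\delta$-accurate library.

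The second theorem accounts for both sources of slack. It requires the library to work only on noisy matrices. Every $X$ satisfies $R_k(X)\le(1-k/m)\|X\|^2$, so a value of $\theta$ near one below leaves only matrices that are almost pure noise.

**Theorem 2.** *For each $\theta\in(0,1)$ there are $c,C>0$ with the following property. Let $1\le k<m$, $n\ge Cm$ and $\eta\ge0$. Consider a library of $N$ designs of dimension $nk$ whose best-fitting member $\hat{\mathcal E}(X)$ satisfies*
$$s(X;\hat{\mathcal E}(X))\le s_k(X)+\eta\quad\text{whenever}\quad R_k(X)\ge\theta\left(1-\frac km\right)\|X\|^2>0. \tag{4}$$
*Then*
$$\ln N\ge\frac{k(m-k)}2\ln\frac{cn}{k+\eta/(m-k)},\qquad\text{and hence}\qquad \ln N+\eta\ge\frac{k(m-k)}2\ln\frac{cn}k. \tag{5}$$
*Conversely, some library of fixed-loading designs satisfies (4) with*
$$\ln N+\eta\le\frac{k(m-k)}2\ln\frac{Cn}k+\ln\ln n.$$

The total slack of the reduction must therefore grow with the number of rows, whatever designs are used.

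The third theorem shows that almost as many regressions are needed when the data are known to be a low-rank tensor. View $n_1\times\dots\times n_d$ tensors, $d\ge2$, as $n\times m$ matrices, where $m=n_d$ is the shortest side and $n=n_1\cdots n_{d-1}$.

**Theorem 3.** *Let $0<D<nm$, $k\ge1$ and $0<\alpha<\delta'=\delta-\frac{k-1}{2n}$. Suppose that a library of $N$ designs of dimension $D$ satisfies $\min_{\mathcal E}R(X;\mathcal E)\le\alpha\|X\|^2$ for every sum $X$ of $k$ rank-one tensors. Then*
$$\ln N\ge\frac{km}2\,\mathrm{kl}(\delta',\alpha).$$
*Furthermore, for independent uniform unit vectors $u_j\in\mathbb R^{n_j}$, any design $\mathcal E$ of dimension $D$, and any $0<\alpha<\delta$,*
$$\mathbb P\big(R(u_1\otimes\dots\otimes u_d;\mathcal E)\le\alpha\big)\le e^{-\frac m2\mathrm{kl}(\delta,\alpha)}\le\left(\frac{e\alpha}\delta\right)^{\delta m/2}. \tag{6}$$

A sum of $k$ rank-one tensors is a matrix of rank at most $k$, so the upper bound of Theorem 1 applies to it. Inequality (6) does not depend on the order $d$. Its power of $\alpha$ is optimal when $\delta m$ is an integer, because the loss of a fixed-loading design then has the $\mathrm{Beta}\big(\frac{\delta m}2,\frac{(1-\delta)m}2\big)$ distribution.

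### 1.4 Outline

Notation and earlier work complete this section. Section 2 proves a determinant inequality and uses it to compare arbitrary designs with fixed loadings. Section 3 derives the three theorems. Section 4 evaluates the bounds at the dimensions used in [1], and Section 5 lists what remains open. The Appendix constructs the library for the upper bounds.

### 1.5 Definitions and Notations

A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The matrices $U$ and $U_\perp$ consist of the first $k$ and the last $n-k$ columns of a uniformly random $n\times n$ orthogonal matrix. Separately introduced random objects are independent. We identify quadratic forms with their symmetric matrices, and $\succeq$ is the positive semidefinite order. For a positive definite form $Q$, the geometric mean of its eigenvalues is $\mathrm{gm}(Q)$. If $Q$ is a form on $\mathbb R^{n\times m}$, then $Q_U$ is the form $Z\mapsto Q(UZ)$ on $\mathbb R^{k\times m}$.

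### 1.6 Related Work

The reduction studied here is from [1]. Mera, Mateus and Carvalho [3] apply description length to PCA in a different way, through an asymptotic expansion for a covariance model. For fixed-loading designs, choosing a library is a covering problem on a Grassmannian, of the kind studied by Szarek [4] and by Dai, Liu and Rider [5]. Our upper bound uses the random-coding method standard in that subject. The new part of Theorem 1 is the lower bound for arbitrary designs.

The best accuracy of a library is Temlyakov's nonlinear Kolmogorov width [6], which is also used in model reduction [7]. The general lower bounds of [6] and of Petrova and Wojtaszczyk [8] go through metric entropy: a library of $N$ subspaces with error $\varepsilon$ bounds a packing number by $N(C/\varepsilon)^D$. Rank-$k$ matrices have dimension $k(n+m-k)$, so this route gives no positive power of $1/\alpha$ once $D\ge k(n+m-k)$. For $D=nk$ it gives the correct power, but loses a term of order $nk$ in $\ln N$. For tall data, that loss exceeds the whole bound unless $\alpha$ is exponentially small in $n/m$. Inequality (2) has neither limitation.

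The distance from a random rank-one tensor to a subspace is studied in [9–13], for factor distributions more general than ours. Take equal sides and normalize as in (6). The bounds of Vershynin [11] and of Bamberger, Krahmer and Ward [12] have exponents that depend on $d$, and do not vanish as $\alpha\to0$. The bound of Anari et al. [10] decays as $\alpha$ to the power $m(1-(1-\delta)^{1/d})/(2d)$. For arbitrary subspaces, Hu and Paouris [13] obtain $\sqrt\alpha$ times logarithmic factors.

Our determinant inequality builds on an identity of Furstenberg and Tzkoni [14]. Its elimination step is a metric counterpart of the echelon-form arguments in [10] and, over finite fields, in [15]. For complex rank-one tensors, the range of exponents with bounded negative moments is related to Zhuang's product theorem for stability thresholds [16], through the work of Rubinstein, Tian and Zhang [17]. We have not found Lemma 2 or the lower bounds above in the literature.

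## 2 Comparing Designs via Elimination of Columns

To bound the size of a library from below, we show that no single design fits a random low-rank matrix too often. The starting point is the following identity. It also appears as the normalization of the matrix angular central Gaussian density [18].

**Lemma 1 (Furstenberg–Tzkoni [14]).** *For every positive definite $n\times n$ matrix $S$ and $1\le k\le n$,*
$$\mathbb E\det(U^TSU)^{-n/2}=(\det S)^{-k/2}.$$

The next lemma extends this, as an inequality, to forms that couple several columns in an arbitrary way. In this lemma $m$ may exceed $n$.

**Lemma 2.** *Let $m\ge1$ and $1\le k\le n$, and let $Q$ be a positive definite form on $\mathbb R^{n\times m}$. For $0<p\le nk/2$,*
$$\mathbb E\,\mathrm{gm}(Q_U)^{-p}\le\mathrm{gm}(Q)^{-p}. \tag{7}$$
*Equality holds if $Q(X)=\operatorname{tr}(XBX^T)$ for some $m\times m$ matrix $B$. If $k<n$ and $p<nk/2$, it holds only for these forms.*

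*Proof.* Regard $Q$ as a function of $m$ columns, and define its successive Schur complements by
$$x^TS_jx=\min_{x_1,\dots,x_{j-1}\in\mathbb R^n}Q(x_1,\dots,x_{j-1},x,0,\dots,0).$$
Block elimination gives $\det Q=\prod_j\det S_j$. Let $T_j$ be the corresponding $k\times k$ complements of $Q_U$. The minimum defining $T_j$ confines $x_1,\dots,x_{j-1}$ to the range of $U$, so $T_j\succeq U^TS_jU$. Therefore
$$
\begin{aligned}
\mathbb E\,\mathrm{gm}(Q_U)^{-nk/2}
&=\mathbb E\prod_{j=1}^m(\det T_j)^{-\frac n{2m}}
\le\mathbb E\prod_{j=1}^m\det(U^TS_jU)^{-\frac n{2m}}\\
&\overset{(a)}\le\prod_{j=1}^m\left(\mathbb E\det(U^TS_jU)^{-n/2}\right)^{1/m}
\overset{(b)}=\prod_{j=1}^m(\det S_j)^{-\frac k{2m}}
=\mathrm{gm}(Q)^{-nk/2},
\end{aligned}
$$
where (a) is Hölder's inequality and (b) is Lemma 1. Jensen's inequality gives (7) for smaller $p$.

If $Q(X)=\operatorname{tr}(XBX^T)$, then $\mathrm{gm}(Q_U)=\mathrm{gm}(Q)$ for every $U$.

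Conversely, suppose equality holds with $k<n$ and $p<nk/2$. Then every step above is tight, and continuity upgrades almost sure identities to identities for all $U$. Tightness in Jensen's inequality makes $\det Q_U$ constant. Tightness in the display gives $T_j=U^TS_jU$, and makes the functions $\det(U^TS_jU)$ proportional to one another. Each of them is therefore constant.

Write $Q_{ij}$ for the $n\times n$ blocks of $Q$, so that $S_1=Q_{11}$. The $k$ largest eigenvalues of $Q_{11}$ have the same product as its $k$ smallest, so $Q_{11}$ is a multiple of the identity. The identity $T_2=U^TS_2U$ now reduces to $(I-UU^T)Q_{12}U=0$. Thus $Q_{12}$ preserves every $k$-dimensional subspace, hence every line, and is also a multiple of the identity. The order of the columns was arbitrary, so the same holds for every block. $\square$

We apply the lemma to the form
$$Q(X)=\|X\|^2+tR(X;\mathcal E),\qquad t>-1,\qquad\text{for which}\quad\mathrm{gm}(Q)=(1+t)^\delta. \tag{8}$$
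Since $m\le n$, we may take $p=km/2$, which gives
$$\mathbb E(\det Q_U)^{-1/2}\le(1+t)^{-\delta km/2}. \tag{9}$$
The next two lemmas use (9) for noiseless and for noisy data.

**Lemma 3.** *Let $X=UZ$, where $Z$ is uniform on the unit sphere of $\mathbb R^{k\times m}$. For every design with $0<\delta<1$, the quantity $e^{-\frac{km}2\mathrm{kl}(\delta,x)}$ bounds $\mathbb P(R(X;\mathcal E)\le x)$ when $0<x<\delta$, and bounds $\mathbb P(R(X;\mathcal E)\ge x)$ when $\delta<x<1$.*

*Proof.* Lemma 1, applied to a single unit vector in dimension $km$, gives $\mathbb E_Z\,Q_U(Z)^{-km/2}=(\det Q_U)^{-1/2}$. By (9),
$$\mathbb E\big(1+tR(X;\mathcal E)\big)^{-km/2}\le(1+t)^{-\delta km/2}.$$
Choose $1+t=\frac{\delta(1-x)}{x(1-\delta)}$. Then $t$ has the sign of $\delta-x$, and $1+tx=\frac{1-x}{1-\delta}$, so
$$\delta\ln(1+t)-\ln(1+tx)=\mathrm{kl}(\delta,x). \tag{10}$$
Both claims follow from Markov's inequality. $\square$

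**Lemma 4.** *Let $X=\sqrt\rho\,UZ+U_\perp Y$, where $\rho\ge1$, and $Z$ and $Y$ are Gaussian matrices with $m$ columns. For every design and every $\beta>0$,*
$$\mathbb E\,e^{-\beta R(X;\mathcal E)/2}\le(1+\beta)^{-\delta(n-k)m/2}\,(1+\beta\rho)^{-\delta km/2}.$$
*Fixed-loading designs attain equality. If $\rho>1$ and $k<m<n$, no other design does.*

*Proof.* The matrix $X$ has the law of $G+\sqrt{\rho-1}\,UZ$, where $G$ is Gaussian. Put $t=\beta(\rho-1)/(1+\beta)$ in (8). Then
$$\mathbb E\,e^{-\beta R(X;\mathcal E)/2}
\overset{(a)}=(1+\beta)^{-\delta nm/2}\,\mathbb E\,e^{-tR(UZ;\mathcal E)/2}
\overset{(b)}=(1+\beta)^{-\delta nm/2}\,\mathbb E(\det Q_U)^{-1/2},$$
where (a) integrates over $G$ and (b) integrates over $Z$. Now use (9) with $1+t=(1+\beta\rho)/(1+\beta)$.

The equality cases come from Lemma 2. Indeed, $R(X;\mathcal E)$ has the form $\operatorname{tr}(XBX^T)$ exactly when $\mathcal E$ is a fixed-loading design. $\square$

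Up to a constant factor, $e^{-\beta R(X;\mathcal E)/2}$ is the maximized likelihood of the regression with noise variance $1/\beta$. Thus, among all designs of dimension $n\ell$, fixed loadings have the largest expected likelihood on these data, at every signal strength.

## 3 Bounding the Size of Libraries

The upper bounds rest on a covering lemma, proved in Appendix A.1.

**Lemma 5.** *Let $k\le\ell<m$ and $0<\alpha<\delta=1-\ell/m$. There is a family of at most $\exp\left(\frac{km}2\mathrm{kl}(\delta,\alpha)+\Delta\right)$ orthogonal projections on $\mathbb R^m$, each of rank $m-\ell$, with the following property. Every positive semidefinite $A$ of rank at most $k$ satisfies $\operatorname{tr}(AP)\le\alpha\operatorname{tr}A$ for some $P$ in the family.*

**Proof of Theorem 1.** The matrix $X$ of Lemma 3 has unit norm and rank at most $k$. For an $\alpha$-accurate library of size $N$, the union bound gives
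$$1=\mathbb P\Big(\min_{\mathcal E}R(X;\mathcal E)\le\alpha\Big)\le Ne^{-\frac{km}2\mathrm{kl}(\delta,\alpha)},$$
which is (2).

For the upper bound, associate with each $P$ of Lemma 5 the fixed-loading design $\mathcal E_P=\{M:MP=0\}$. Given $X$, let $X_k$ be its singular value decomposition truncated to $k$ terms, and choose $P$ for $A=X_k^TX_k$. Since $X_k^T(X-X_k)=0$,
$$R(X;\mathcal E_P)=\|X_kP\|^2+\|(X-X_k)P\|^2\le\alpha\|X\|^2+R_k(X).\qquad\square$$

One might hope to do better by mixing designs of different dimensions and letting (1) choose between them. Call $\frac{nm}2\mathrm{kl}\big(\delta,R(X;\mathcal E)/\|X\|^2\big)$ the *saving* of $\mathcal E$ on $X$.

**Corollary 1.** *For any $N$ designs, of any dimensions strictly between $0$ and $nm$, there is a rank-$k$ matrix on which none saves more than $\frac nk\ln(4N)$ nats.*

*Proof.* By the two tails in Lemma 3, each design exceeds this saving with probability at most $1/(2N)$. $\square$

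The library of Theorem 1 saves at least $\frac nk(\ln N-\Delta)$ nats on every rank-$k$ matrix. So each nat spent on naming a design buys $n/k$ nats of compression in the worst case, and no library has a better rate.

**Proof of Theorem 2.** Put $b=m-k$, so that $\delta=b/m$, and put $\nu=(n-k)b$. Let $a\in(0,1)$ be a small constant, chosen below in terms of $\theta$, and set
$$\gamma=\frac{1600}a\cdot\frac{\eta+kb}{nb}\ \ge\frac kn,\qquad c_0=\frac{a^3}{8e^4}\le\frac a{400}.$$
We will show that
$$N\ge(c_0/\gamma)^{kb/2}. \tag{11}$$
This is the first inequality of (5), with $c=ac_0/1600$. The second follows from it, because $\frac{kb}2\ln(1+\frac\eta{kb})\le\eta$. We may assume $\gamma\le a/400$, since (11) is trivial otherwise.

*From code length to loss.* Write $r_0=R_k(X)/\|X\|^2$ and $r=\min_{\mathcal E}R(X;\mathcal E)/\|X\|^2$. We claim that
$$\theta\le\frac{r_0}\delta\le1-\frac a{200}\quad\Longrightarrow\quad r\le(1+\gamma)r_0. \tag{12}$$
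The premise gives $(1+\gamma)r_0\le(1-a/400)\delta$. If $r$ were in the interval $[(1+\gamma)r_0,\delta]$, then (1) would give
$$s(X;\hat{\mathcal E}(X))-s_k(X)=\frac{nm}2\int_{r_0}^r\frac{\delta-y}{y(1-y)}\,dy\ge\frac{anb}{800}\ln(1+\gamma)\ge\frac{anb\gamma}{1600}>\eta,$$
contrary to (4).

It remains to exclude $r>\delta$. The orbit $\{O_1XO_2:O_1\in SO(n),\,O_2\in SO(m)\}$ is connected, and $r_0$ is constant on it. Hence the continuous function $r$ avoids the same interval on the whole orbit. A uniform point of the orbit has second-moment matrix $\frac{\|X\|^2}{nm}I_{nm}$, so each design has mean loss $\delta\|X\|^2$ there. Thus $r\le\delta$ somewhere on the orbit, and $r$ lies below the interval everywhere on it. This proves (12).

*A random matrix satisfying the premise.* Take $X$ as in Lemma 4, with
$$\rho=\frac{a(n-k)}k,\qquad\beta=\frac{a^2k}{n\gamma}\le a^2.$$
We have $\rho\ge1$ if $C$ is large enough. Let $P$ be the projection onto $\ker Z$, which has rank $b$ almost surely, and let $H=\|YP\|^2=\|XP\|^2$. Given $Z$, the variable $H$ is $\chi^2_\nu$. Since $X^TX\succeq Y^TY$, and $X-XP$ has rank at most $k$,
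$$b\,\lambda_{\min}(Y^TY)\le R_k(X)\le H\le b\,\lambda_{\max}(Y^TY). \tag{13}$$

Define a probability measure $\tilde{\mathbb P}$ by $d\tilde{\mathbb P}/d\mathbb P=(1+\beta)^{\nu/2}e^{-\beta H/2}$, and define $Y_0$ by
$$Y=Y_0\big(I-P+(1+\beta)^{-1/2}P\big).$$
Under $\tilde{\mathbb P}$, the matrices $Z$ and $Y_0$ are independent and Gaussian. Let $\mathcal A$ be the event that $\zeta=\|Z\|^2/(km)$ lies in $[1/100,4]$, and that all singular values of $Y_0$ lie within $a^2\sqrt{n-k}$ of $\sqrt{n-k}$.

The singular values of an $(n-k)\times m$ Gaussian matrix lie within $\sqrt m+u$ of $\sqrt{n-k}$, except with probability $2e^{-u^2/2}$ [19, Theorem II.13]. Take $u=3$, and take $C$ large enough that $\sqrt m+3\le a^2\sqrt{n-k}$. Bounding the two tails of $\zeta$ by Markov's and Chernoff's inequalities, we obtain
$$\tilde{\mathbb P}(\mathcal A)\ge1-2e^{-9/2}-\tfrac14-\sqrt{e/100}>\tfrac12.$$

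On $\mathcal A$, every eigenvalue of $Y^TY$ is $(n-k)(1+O(a^2))$, with an absolute implied constant, and $H\le4\nu$. By (13),
$$R_k(X)=\nu\big(1+O(a^2)\big),\qquad\|X\|^2=(n-k)m\big(1+a\zeta+O(a^2)\big).$$
Thus $r_0/\delta=1-a\zeta+O(a^2)$. Fix $a$ small enough that the premise of (12) holds throughout $\mathcal A$. Then, on $\mathcal A$,
$$\min_{\mathcal E}R(X;\mathcal E)\le(1+\gamma)H\le H+4\gamma\nu. \tag{14}$$

*Counting the designs.* We now have
$$
\begin{aligned}
N(1+\beta)^{-\nu/2}(1+\beta\rho)^{-kb/2}
&\overset{(a)}\ge\sum_{\mathcal E}\mathbb E\,e^{-\beta R(X;\mathcal E)/2}\\
&\overset{(b)}\ge e^{-2\beta\gamma\nu}\,\mathbb E\big[e^{-\beta H/2}\mathbf 1_{\mathcal A}\big]
\overset{(c)}\ge\tfrac12e^{-2kb}(1+\beta)^{-\nu/2},
\end{aligned}
$$
where (a) is Lemma 4, (b) follows from (14), and (c) uses $\tilde{\mathbb P}(\mathcal A)\ge1/2$ and $\beta\gamma\nu\le kb$. The factors $(1+\beta)^{-\nu/2}$, which come from the noise, cancel exactly. Since $\beta\rho\ge a^3/(2\gamma)$, inequality (11) follows.

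*The converse.* Use the library of Theorem 1 with $\ell=k$ and $\alpha=\theta\delta k/n$. On the matrices in (4) it has $r_0\le r\le(1+k/n)r_0$, so
$$s(X;\hat{\mathcal E}(X))-s_k(X)\le\frac{nb}2\ln\frac r{r_0}\le\frac{kb}2.$$
Also $\frac{km}2\mathrm{kl}(\delta,\alpha)\le\frac{kb}2\ln\frac n{\theta k}$. Finally, $k\ln(m/k)\le b$ and $kb\ge m-1$ give $\Delta\le O_\theta(kb)+\ln\ln n$. Enlarging $C$ completes the proof. $\square$

**Proof of Theorem 3.** Let $w=u_1\otimes\dots\otimes u_{d-1}$. For a positive definite form $Q$ on tensors, let $Q_w(z)=Q(w\otimes z)$, a form on $\mathbb R^m$. Apply Lemma 2 to the first $d-1$ modes in turn, each time with a single unit vector and $p=m/2\le n_j/2$. This gives
$$\mathbb E(\det Q_w)^{-1/2}=\mathbb E\,\mathrm{gm}(Q_w)^{-m/2}\le\mathrm{gm}(Q)^{-m/2}. \tag{15}$$

Let $W$ have columns $w_1,\dots,w_k$, independent copies of $w$. Fix a design $\mathcal E$ and $t>0$, and consider the form $F(Z)=\|Z\|^2+tR(WZ;\mathcal E)$ on $\mathbb R^{k\times m}$. Eliminate the rows of $Z$ in order, as the columns were eliminated in Lemma 2. The $i$th Schur complement is at least the form
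$$z\mapsto\|z\|^2+tR(w_i\otimes z;\mathcal E_i),\qquad\mathcal E_i=\mathcal E+\sum_{j<i}w_j\otimes\mathbb R^m.$$
The design $\mathcal E_i$ depends only on $w_1,\dots,w_{i-1}$, and its fraction of residual degrees of freedom is at least $\delta-(i-1)/n$. Integrating over $w_k,\dots,w_1$ in that order, with (8) and (15), gives
$$\mathbb E(\det F)^{-1/2}\le\prod_{i=1}^k(1+t)^{-\frac m2\left(\delta-\frac{i-1}n\right)}=(1+t)^{-\delta'km/2}.$$

Now let $Z$ be uniform on the unit sphere, and let $X=WZ$. This is a sum of $k$ rank-one tensors, with $\mathbb E\|X\|^2=1$. As in Lemma 3,
$$\mathbb E\big(1+tR(X;\mathcal E)\big)^{-km/2}\le(1+t)^{-\delta'km/2}.$$
For $k=1$, Markov's inequality and (10) give the first inequality of (6). The second follows from $(1-\delta)\ln(1-\delta)\ge-\delta$.

For general $k$, sum over the library:
$$N(1+t)^{-\delta'km/2}\overset{(a)}\ge\mathbb E\big(1+t\alpha\|X\|^2\big)^{-km/2}\overset{(b)}\ge(1+t\alpha)^{-km/2},$$
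where (a) keeps only the best-fitting design and (b) is Jensen's inequality. Identity (10), with $\delta'$ in place of $\delta$, finishes the proof. $\square$

## 4 Numerical Illustration

The datasets in [1] have $m=30$ columns, and two of them are built to have $5$ and $10$ components. The table evaluates Theorem 1 at these sizes with $\alpha=10^{-3}$, rounding outward. The values hold for every $n\ge30$.

| $k$ | Regressors $D$ | Lower bound on $\ln N$, all designs | Upper bound on $\ln N$, fixed loadings |
|---|---|---|---|
| 5 | $5n$ | 397 | 460 |
| 5 | $10n$ | 297 | 348 |
| 10 | $10n$ | 595 | 697 |
| 10 | $20n$ | 250 | 310 |

In each case, moving from well-chosen loadings to arbitrary designs can reduce $\ln N$ by less than one fifth.

## 5 Conclusions and Future Work

Fixing the loadings is an essentially optimal way to reduce PCA to linear regression. It exactly maximizes the expected likelihood in Lemma 4, and it gives libraries whose logarithmic size is within $\Delta$ of the minimum. The slack $\frac{k(m-k)}2\ln\frac nk$ is therefore inherent in the reduction of [1]. This is a limit on the method, and it does not rule out evaluating the NML by other means.

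Two gaps remain in Theorem 1. When $k$ is proportional to $m$, the bounds differ by the equivalent of a constant factor in $\alpha$. When $D>nk$ is not a multiple of $n$, rounding it down gives a power of $1/\alpha$ that exceeds the one in (2) by less than $k/2$, and we have not determined the exact power. It would also be useful to replace the random library of the Appendix by an explicit one that can be searched quickly.

## A Appendix

### A.1 Number of Loading Subspaces

This appendix proves Lemma 5. Put $b=m-\ell$. Let $P$ be a uniformly random projection of rank $b$ on $\mathbb R^m$, and let $V$ be a fixed $m\times k$ matrix with orthonormal columns. Define
$$B=V^TPV,\qquad T=\frac{\operatorname{tr}B}k,\qquad g=\frac{kb}2,\qquad h=\frac{k(\ell-k)}2,\qquad\psi(x)=\left(\frac x\delta\right)^g\left(\frac{1-x}{1-\delta}\right)^h.$$
We first show that, for $0<x\le\delta$,
$$\mathbb P(T\le x)\ge\frac1{m^2}\left(\frac\ell{em}\right)^k\psi(x). \tag{16}$$

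The $q=\min(k,b)$ nonzero eigenvalues of $B$ have the null distribution of squared canonical correlations [20, Section 11.3]. Their density on $(0,1)^q$ is proportional to
$$\prod_i\xi_i^{(|b-k|-1)/2}(1-\xi_i)^{(\ell-k-1)/2}\prod_{i<j}|\xi_i-\xi_j|.$$
Let $\mathbb P'$ be the same law with $m$ and $\ell$ both increased by one. Then $d\mathbb P'/d\mathbb P=\det(I-B)^{1/2}/\kappa\le1/\kappa$, where
$$\kappa=\mathbb E\det(I-B)^{1/2}\ge\mathbb E\det(I-B)\overset{(a)}=\binom\ell k\Big/\binom mk\ge\left(\frac\ell{em}\right)^k.$$
To see (a), take $P$ to be a coordinate projection and $V$ to be uniform. By the Cauchy–Binet formula, $\det(I-B)$ is then a sum of $\binom\ell k$ squared minors of $V$, each with mean $1/\binom mk$.

Under $\mathbb P'$ the mean of $T$ is $b/(m+1)$, so Markov's inequality gives $\mathbb P'(T\le\delta)\ge1/(m+1)$.

Next, pad the eigenvalues with zeros to length $k$, and write $\xi_i=yw_i$, where $y=T$ and the $w_i$ have average one. Including the Jacobian, the dependence of the $\mathbb P'$-density on $y$ is
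$$y^{g-1}\prod_{i=1}^k(1-yw_i)^{(\ell-k)/2}\;\mathbf 1\{y\max_iw_i<1\}.$$
By convexity, $\sum_i\frac{w_i}{1-yw_i}\ge\frac k{1-y}$, so $\prod_i(1-yw_i)/(1-y)^k$ is nonincreasing in $y$ on this range. Integrating over $w$ shows that the density of $T$ is $\pi(y)=y^{g-1}(1-y)^h$ times a nonincreasing function. Hence
$$\frac{\mathbb P'(T\le x)}{\mathbb P'(T\le\delta)}\ge\frac{\int_0^x\pi}{\int_0^\delta\pi}\overset{(b)}\ge\frac k\ell\,\psi(x).$$
For (b), the numerator is at least $x^g(1-x)^h/g$. The denominator is at most $\frac\ell{gk}\delta^g(1-\delta)^h$, because for $y\le\delta$,
$$\frac d{dy}\big[y^g(1-y)^h\big]=\pi(y)\left(g-\frac{hy}{1-y}\right)\ge\frac{gk}\ell\,\pi(y).$$
Combining these estimates with $\ell(m+1)\le m^2$ proves (16).

Now fix a positive semidefinite $A$ of trace one and rank at most $k$, and write $A=V\Sigma V^T$. The law of $B$ is invariant under orthogonal conjugation, so $\mathbb E[B\mid T]=TI$ and $\mathbb E[\operatorname{tr}(AP)\mid T]=T$. Put $\omega=1/(2m^2)$. Then
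$$\mathbb P\big(\operatorname{tr}(AP)\le(1-\omega)\alpha\big)\overset{(c)}\ge\omega\,\mathbb P\big(T\le(1-2\omega)\alpha\big)\overset{(d)}\ge\frac1{4m^4}\left(\frac\ell{em}\right)^k\psi(\alpha)=:p_0.$$
Here (c) is Markov's inequality conditional on $T$. Step (d) uses (16) and $(1-2\omega)^g\ge1/2$, which holds because $g\le m^2/8$.

These matrices $A$ lie in the unit ball of the trace norm, in a space of dimension at most $m^2$. By the usual volume bound, they contain an $\omega\alpha$-net in that norm with at most $(6m^2/\alpha)^{m^2}$ points. Draw
$$N=\left\lfloor\frac{m^2}{p_0}\ln\frac{6m^2}\alpha\right\rfloor+1$$
independent projections. By the union bound, with positive probability every net point has $\operatorname{tr}(AP)\le(1-\omega)\alpha$ for one of them. Passing from a net point to a nearby $A$ adds at most $\omega\alpha$, so such a family has the required property. Its size satisfies
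$$\ln N\le-\ln\psi(\alpha)+k\ln\frac{em}\ell+\ln\!\left(8m^6\ln\frac{6m^2}\alpha\right).$$
The lemma follows from
$$-\ln\psi(\alpha)=\frac{km}2\mathrm{kl}(\delta,\alpha)+\frac{k^2}2\ln\frac{1-\alpha}{1-\delta}\le\frac{km}2\mathrm{kl}(\delta,\alpha)+\frac{k^2}2\ln\frac m\ell.\qquad\square$$
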